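# STRONG CONVERGENCE OF GENERAL ITERATIVE ALGORITHMS FOR PSEUDOCONTRACTIVE MAPPINGS WITHOUT STRONG MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Jung's algorithms for the variational inequality of $G=\mu F-\gamma V$ over the fixed point set of a continuous pseudocontractive mapping. Here $F$ is only continuous and bounded on bounded sets, and $V$ is Lipschitzian with any constant. If $G$ satisfies Browder's condition $(S)_+$, then, under mild control conditions, every bounded sequence of iterates is relatively norm compact. It converges strongly if, in addition, $G$ is strictly monotone on the fixed point set.

Suppose further that $F$ has linear growth, and that the steps are square summable or $G$ is quadratically coercive. We prove that the algorithm converges strongly to a unique solution, for every constant shift of $G$ and every solvable problem, if and only if $G$ is strictly monotone and satisfies $(S)_+$. For a single monotone $G$ and active constraints we also find the exact condition. When it fails, no method that depends continuously on the mapping, or evaluates it with finite precision, converges strongly to a solution for all mappings.

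*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J20, 47J25.

*Keywords:* Iterative algorithm, pseudocontractive mapping, condition $(S)_+$, strict monotonicity, variational inequality.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto a closed convex set $K$. A mapping $T:C\to C$ is *pseudocontractive* when $I-T$ is monotone. Its fixed point set is $Fix(T)$, and $T_r$ is its resolvent (see Lemma 2.1). For $G:C\to H$ and $K\subset C$, put
$$VI(G,K)=\{q\in K:\ \langle Gq,y-q\rangle\ge0,\ \ \forall y\in K\}.$$
Our problem is to approximate in norm a point of $VI(G,Fix(T))$, where $G=\mu F-\gamma V$.

For nonexpansive mappings, the basic algorithms are those of Moudafi [12] and Yamada [18]. They were merged by Tian [16] in 2010 and by Ceng *et al.* [6] in 2011.

In 2019, Jung [8] treated continuous pseudocontractive mappings by means of
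$$x_{n+1}=P_C[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_{r_n}x_n],\tag{1.1}$$
together with an implicit and a relaxed version. He took $F$ to be $\rho$-Lipschitzian and $\eta$-strongly monotone, $V$ to be $l$-Lipschitzian, and
$$0<\mu<2\eta/\rho^2,\qquad 0\le\gamma l<1-\sqrt{1-\mu(2\eta-\mu\rho^2)}.\tag{1.2}$$
He proved that (1.1) converges strongly to the unique point of $VI(G,Fix(T))$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf r_n>0$, and the increments of $\{\alpha_n\}$ and $\{r_n\}$ are suitably controlled.

It is known that conditions on the increments can be avoided for mappings of this kind; see [1, 11], and [20] for resolvent parameters tending to zero. The strong monotonicity of $G$, which follows from (1.2), has been harder to relax.

- Suzuki [15] allowed $G=I-V$ with $V$ a Meir–Keeler contraction, and Kohlenbach and Pinto [10] made this quantitative. Such a $G$ is still uniformly monotone.
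- Ogura and Yamada [14] treated gradients of nonstrictly convex functions in finite dimension.
- For merely monotone $G$, the results of Moudafi and Maingé [13] and Attouch *et al.* [2] use qualification or summability conditions that involve the constraint.

This suggests the following problem.

**Question.** For which operators $G$ does (1.1) converge strongly for every $T$? Can a different algorithm handle more operators?

In this paper we answer both parts in terms of the condition $(S)_+$. We show that $(S)_+$ alone makes bounded iterates relatively norm compact, so that strict monotonicity is needed only on $Fix(T)$ (Theorem 3.3). Theorem 3.4 gives boundedness of the iterates. For a monotone $G$ of linear growth and square summable steps, it needs no coercivity.

The converse results use a growth assumption (B), which is automatic when $C$ is bounded and also in the setting of [8]. Theorem 3.5 characterizes the monotone $G$ for which the algorithm solves every solvable problem with an active constraint. It also shows that no stable method works for any other monotone $G$. Corollary 3.6, which does not presuppose monotonicity, shows that the conclusion of [8] holds for all constant shifts of $G$ and all solvable problems exactly when $G$ is strictly monotone and satisfies $(S)_+$.

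The usual proofs estimate the distance from $x_n$ to the solution. Our hypotheses give no uniform decrease of this distance (Remark 3.7(2)). Instead, we choose a subsequence along which the loss of compactness is largest and follow it backwards in time.

## 2. Preliminaries and lemmas

The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence. Let $G:C\to H$.

(i) $G$ is *strictly monotone* if $\langle Gx-Gy,x-y\rangle>0$ whenever $x\ne y$.

(ii) $G$ *satisfies $(S)_+$ at* $q\in C$ if, for sequences in $C$,
$$z_i\rightharpoonup q\quad\text{and}\quad\limsup_{i\to\infty}\langle Gz_i,z_i-q\rangle\le0\qquad\text{imply}\qquad z_i\to q .$$
It satisfies $(S)_+$ *on* a set if it does so at each point of that set.

(iii) A segment $[x,y]\subset C$ with $x\neq y$ is *flat* if $\langle Gz,y-x\rangle=0$ for all $z\in[x,y]$.

Condition $(S)_+$ is due to Browder (see [4]). It holds for strongly or uniformly monotone mappings, and for every mapping in finite dimension. It is preserved by adding a mapping that sends bounded sets to relatively compact sets. A strictly monotone mapping has no flat segments.

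**Lemma 2.1.** ([19]) *Let $T:C\to C$ be continuous and pseudocontractive. For $r>0$ and $x\in H$ there is exactly one $w=T_rx\in C$ with*
$$\Big\langle w-Tw+\frac{w-x}{r},\,y-w\Big\rangle\ge0,\quad\forall y\in C.\tag{2.1}$$
*The set $Fix(T_r)=Fix(T)$ is closed and convex, and $T_r$ is firmly nonexpansive:*
$$\|T_rx-T_rx'\|^2+\|(I-T_r)x-(I-T_r)x'\|^2\le\|x-x'\|^2 .\tag{2.2}$$

**Lemma 2.2.** *Let $G:C\to H$ be continuous, and let $K\subset C$ be nonempty, closed and convex.*

(i) *If $q\in K$ and $\langle Gy,y-q\rangle\ge0$ for all $y\in K$, then $q\in VI(G,K)$.*

(ii) *If $G$ is monotone on $K$ and $K$ is bounded, then $VI(G,K)\ne\emptyset$.*

(iii) *Suppose that $G$ is monotone on $K$, that $K$ contains no flat segment, and that $\widetilde x\in VI(G,K)$. Then $\langle Gq,q-\widetilde x\rangle>0$ for all $q\in K\setminus\{\widetilde x\}$. In particular, $VI(G,K)=\{\widetilde x\}$.*

*Proof.* Part (i) is Minty's argument: replace $y$ by $q+s(y-q)$, divide by $s$, and let $s\downarrow0$. Part (ii) is the Browder–Hartman–Stampacchia theorem [9, Chapter III].

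For (iii), the function $s\mapsto\langle G(\widetilde x+s(q-\widetilde x)),q-\widetilde x\rangle$ is nondecreasing on $[0,1]$, nonnegative at $0$, and not identically zero. So it is positive at $1$. □

**Lemma 2.3.** *Let $T,T':C\to C$ be continuous and pseudocontractive.*

(i) *If $w_j=T_{s_j}x_j\rightharpoonup q$ and $(x_j-w_j)/s_j\to0$, then $q\in Fix(T)$.*

(ii) *If $w=T_rx$, then $\|T'_rx-w\|\le r\|T'w-Tw\|$.*

*Proof.* (i) We argue as in [8]. For $y\in C$, monotonicity of $I-T$ and (2.1) give
$$\langle y-Ty,y-w_j\rangle\ge\langle (x_j-w_j)/s_j,\,y-w_j\rangle\to0 .$$
By Lemma 2.2(i), $q\in VI(I-T,C)$. Testing with $y=Tq$ gives $Tq=q$.

(ii) Put $w'=T'_rx$. Adding the inequalities (2.1) for $w$ and $w'$ and using the monotonicity of $I-T'$, we get $\|w-w'\|^2\le r\langle T'w-Tw,w'-w\rangle$. □

**Lemma 2.4.** *Let $T$ be as in Lemma 2.1, $0\le b\le\beta<1$, $c=(1-\beta)/2$, $c'=1+1/c$ and $\alpha>0$. For $x\in C$ and $g\in H$ put*
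$$w=T_rx,\qquad d=x-w,\qquad x_+=P_C[w+bd-\alpha g],$$
*and define $w',d',x'_+$ in the same way from $x'\in C$ and $g'\in H$. Then*
$$\|x_+-x_+'\|^2\le\|x-x'\|^2-c\|d-d'\|^2-2\alpha\langle g-g',w-w'\rangle+c'\alpha^2\|g-g'\|^2.\tag{2.3}$$
*In particular, for $y\in Fix(T)$,*
$$\|x_+-y\|^2\le\|x-y\|^2-c\|d\|^2-2\alpha\langle g,w-y\rangle+c'\alpha^2\|g\|^2.\tag{2.4}$$

*Proof.* Since $w+bd=bx+(1-b)w$, convexity and (2.2) give
$$\|w-w'+b(d-d')\|^2\le\|x-x'\|^2-2c\|d-d'\|^2 .$$
To get (2.3), use the nonexpansiveness of $P_C$, expand the square, and note that
$$2\alpha b\,|\langle g-g',d-d'\rangle|\le c\|d-d'\|^2+\alpha^2\|g-g'\|^2/c.$$
For (2.4), take $x'=y$ and $g'=0$. □

The last lemma is used only for the converse results.

**Lemma 2.5.** *Let $G:C\to H$ be monotone, continuous and bounded on bounded sets, and put $Z=VI(G,C)$. Suppose that*

(a) *$(S)_+$ fails at some $q\in C\setminus Z$, or*

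(b) *$C\setminus Z$ contains a flat segment.*

*Then there are bounded closed convex sets $K_1\supset K_2\supset\cdots$ in $C\setminus Z$ and points $y_k$ such that $VI(G,K_k)=\{y_k\}$, with the following property. In case* (a), *$\bigcap_kK_k=\{q\}$, $y_k\rightharpoonup q$ and $\liminf\|y_k-q\|>0$. In case* (b), *$\{y_k\}$ has two different strong cluster points.*

*Proof.* Note that $Z$ is closed. By monotonicity, $VI(G,K_k)=\{y_k\}$ follows from
$$y_k\in K_k,\qquad\langle Gy_k,y-y_k\rangle>0,\quad\forall y\in K_k\setminus\{y_k\}.\tag{2.5}$$

**Case (a).** There are $z_n=q+h_n\in C$ with $h_n\rightharpoonup0$, $\inf\|h_n\|>0$ and
$$\varepsilon_n:=\max\{0,\langle Gz_n,h_n\rangle\}\to0 .$$
Since $q\notin Z$, there is $v\in C-q$ with $\langle Gq,v\rangle=-2\kappa<0$. Choose $\delta_n\in(0,1]$ with $\delta_n\to0$ and $\varepsilon_n/\delta_n\to0$. For $s\in(0,1/2]$ put
$$y_n=q+s(h_n+\delta_nv)\in C .$$
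Fix $s$ so small that all $y_n$ lie in a closed ball about $q$ that misses $Z$, and that
$$\langle Gy_n,v\rangle+s|\langle Gz_n,v\rangle|\le-\kappa,\quad\forall n.$$
Since $z_n-y_n=(1-s)h_n-s\delta_nv$, monotonicity gives
$$\begin{aligned}\frac{1-s}{s}\langle Gy_n,y_n-q\rangle&=\langle Gy_n,z_n-y_n\rangle+\delta_n\langle Gy_n,v\rangle\\&\le\langle Gz_n,z_n-y_n\rangle+\delta_n\langle Gy_n,v\rangle\le\varepsilon_n-\kappa\delta_n .\end{aligned}$$
Thus $\langle Gy_n,q-y_n\rangle>0$ for large $n$. Also $y_n\rightharpoonup q$ and $\liminf\|y_n-q\|>0$. Passing to a subsequence, we may therefore assume that
$$\langle Gy_k,y_m-y_k\rangle\ge\tfrac12\langle Gy_k,q-y_k\rangle>0,\quad\forall m>k .$$

Let $K_k=\overline{\mathrm{co}}\{y_m:m\ge k\}$. The last inequality extends from $y_m$ to every point of $K_{k+1}$. As $K_{k+1}$ is weakly compact, $K_k=\mathrm{co}(\{y_k\}\cup K_{k+1})$, and (2.5) follows. Finally, $y_m\rightharpoonup q$ implies $\bigcap_kK_k=\{q\}$.

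**Case (b).** Write the segment as $[q-a,q+a]$, and choose $v\in C-q$ with $\langle Gq,v\rangle=-2\kappa<0$. Let $L$ bound $|\langle Gx-Gx',v\rangle|$ on the triangle with vertices $q\pm a$ and $q+v$.

If $|\sigma|\le1/2$ and $0\le\delta\le1/2$, the point $y=q+\sigma a+\delta v$ lies in this triangle. Monotonicity between $y$ and $q\pm a$, together with flatness, gives $(\sigma\mp1)\langle Gy,a\rangle\ge-L\delta$. Hence
$$|\langle Gy,a\rangle|\le2L\delta.\tag{2.6}$$
Fix $s\in(0,1/6]$ so small that $8Ls<\kappa$, and that $y\notin Z$ and $\langle Gy,v\rangle\le-\kappa$ whenever $|\sigma|\le3s$ and $0\le\delta\le s$. Put
$$y_k=q+(-1)^ksa+2^{-k}sv,\qquad K_k=\mathrm{co}\{q-3sa,\ q+3sa,\ y_k\}.$$
The sets decrease, because $y_{k+1}$ is the midpoint of $y_k$ and $q+(-1)^{k+1}3sa$. By (2.6),
$$\langle Gy_k,q\pm3sa-y_k\rangle\ge2^{-k}s(\kappa-8Ls)>0,$$
which proves (2.5). The cluster points of $\{y_k\}$ are $q\pm sa$. □

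## 3. Iterative algorithms

The following assumptions and notation are in force in this section:

- $T:C\to C$ is continuous and pseudocontractive, and $K:=Fix(T)\ne\emptyset$;
- $F:C\to H$ is continuous and bounded on bounded sets;
- $V:C\to H$ is $l$-Lipschitzian for some $l\ge0$;
- $\mu>0$ and $\gamma\ge0$ are arbitrary, and $G=\mu F-\gamma V$.

We begin with the implicit algorithm
$$x_t=P_C[t\gamma Vx_t+(I-t\mu F)T_{r_t}x_t].\tag{3.1}$$
Here the standard use of $(S)_+$ is enough. We do not assert that (3.1) is solvable in the present generality.

**Theorem 3.1.** *Let $G$ satisfy $(S)_+$ on $K$. Let $\{x_t\}_{0<t<t_0}$ be a bounded net satisfying* (3.1), *where $t/r_t^2\to0$ as $t\to0$. Then every sequence $t_j\to0$ has a subsequence along which $x_t$ converges strongly to a point of $VI(G,K)$. If this set is a singleton, the whole net converges strongly.*

*Proof.* Put $w_t=T_{r_t}x_t$, $d_t=x_t-w_t$ and $g_t=\mu Fw_t-\gamma Vx_t$. These nets are bounded. By (2.4) with $b=\beta=0$,
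$$c\|d_t\|^2/t+2\langle g_t,w_t-y\rangle\le c't\|g_t\|^2,\quad\forall y\in K .$$
Hence $\|d_t\|^2=O(t)$, so that $d_t\to0$, $d_t/r_t\to0$ and $g_t-Gw_t\to0$.

Along a subsequence, $w_{t_j}\rightharpoonup q$, and $q\in K$ by Lemma 2.3(i). Taking $y=q$ and using $(S)_+$, we get $w_{t_j}\to q$, and so $x_{t_j}\to q$. For general $y\in K$, the limit of the inequality gives $\langle Gq,q-y\rangle\le0$. □

We turn to the explicit algorithm
$$x_{n+1}=P_C[\alpha_n\gamma Vx_n+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)T_{r_n}x_n],\qquad x_0\in C,\tag{3.2}$$
which contains both explicit algorithms of [8]. From now on, the control sequences are fixed and satisfy

(C1) $\{\alpha_n\}\subset(0,1)$ and $\alpha_n\to0$;

(C2) $\sum_{n}\alpha_n=\infty$;

(C3) $0\le\beta_n\le\beta<1$, $r_n>0$ and $\alpha_n/r_n^2\to0$.

With $w_n=T_{r_n}x_n$, $d_n=x_n-w_n$ and $g_n=\mu Fw_n-\gamma Vx_n$, a step of (3.2) has the form
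$$x_{n+1}=P_C[w_n+\beta_nd_n-\alpha_ng_n],\qquad\|g_n-Gw_n\|\le\gamma l\|d_n\|.\tag{3.3}$$

The proof of boundedness will need a wider class of sequences. Given $p\in K$, call $\{x_n\}\subset C$ an *orbit with restarts at $p$* if every index $n$ is either *regular*, meaning that (3.3) holds for some $g_n\in H$, or a *restart*, meaning that $x_{n+1}=p$. Call a nonempty closed convex set $\Sigma\subset K$ *attracting* if
$$\langle Gq,q-P_\Sigma q\rangle>0,\quad\forall q\in K\setminus\Sigma .\tag{3.4}$$

**Proposition 3.2.** *Let $G$ satisfy $(S)_+$ on $K$, and let $\{x_n\}$ be a bounded orbit with restarts at $p$.*

(i) *$\{x_n\}$ is relatively norm compact, its cluster points lie in $K$, and $d_n\to0$.*

(ii) *If $\Sigma$ is attracting and $p\in\Sigma$, then $\mathrm{dist}(x_n,\Sigma)\to0$.*

*Proof.* For regular $n$ and $y\in K$, (2.4) reads
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\alpha_n\psi_n(y),\tag{3.5}$$
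where
$$\psi_n(y)=c\|d_n\|^2/\alpha_n+2\langle g_n,w_n-y\rangle-c'\alpha_n\|g_n\|^2 .$$
Let $B$ be the intersection of $K$ with a closed ball about $p$ that contains $\{x_n\}$. Then $P_Kv\in B$ for every weak cluster point $v$ of $\{x_n\}$. There is $M>0$ such that, for regular $n$ and $y\in B$,
$$\|g_n\|\le M,\qquad\psi_n(y)\ge c\|d_n\|^2/\alpha_n-M.\tag{3.6}$$
The argument has five steps.

**Step 1.** *Choice of an extremal subsequence.* The sequence $\{x_n\}$ lies in a closed ball of a separable closed subspace. This ball is compact and metrizable in the weak topology. Hence the set $\Omega$ of cluster points of $(x_n,\|x_n\|^2)$, with the weak topology in the first coordinate, is nonempty and compact.

For $\omega=(v,R)\in\Omega$ and $y\in H$ put
$$\phi_\omega(y)=R-2\langle v,y\rangle+\|y\|^2=R-\|v\|^2+\|y-v\|^2.$$
This is the limit of $\|x_n-y\|^2$ along any sequence of indices that defines $\omega$. Let
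$$E(\omega)=\min_{y\in K}\phi_\omega(y)=\phi_\omega(P_Kv)\ge0.$$
The characterization of $P_K$ gives
$$\phi_\omega(y)\ge E(\omega)+\|y-P_Kv\|^2,\quad\forall y\in K.\tag{3.7}$$

As an infimum of continuous functions of $\omega$, $E$ is upper semicontinuous. It attains its maximum $E^*$ at some $\omega^*=(v^*,R^*)$. Let $n_j\to\infty$ define $\omega^*$, and put $q=P_Kv^*$. In Steps 2–4 we suppose that $E^*>0$ and derive a contradiction.

**Step 2.** *A backward estimate.* Fix $h\in(0,E^*/M)$. For large $j$, let $m_j$ be the largest $m<n_j$ with $\sum_{k=m}^{n_j-1}\alpha_k\ge h$. By (C1) and (C2),
$$m_j\to\infty,\qquad\sum_{k=m_j}^{n_j-1}\alpha_k\to h .$$

For large $j$, all indices in $[m_j,n_j)$ are regular. Indeed, otherwise we could, for infinitely many $j$, sum (3.5) with $y=p$ over the indices after the last restart. This would give $E^*\le\phi_{\omega^*}(p)\le Mh$, contrary to the choice of $h$.

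Suppose that $k_j\in[m_j,n_j)$ and that, along a subsequence of $j$, the indices $k_j$ define $\omega=(v,R)\in\Omega$. Put $y=P_Kv$. Summing (3.5), and then using $E(\omega)\le E^*$ and (3.7), we obtain along that subsequence
$$\limsup_{j\to\infty}\sum_{k=k_j}^{n_j-1}\alpha_k\psi_k(y)\le E(\omega)-\phi_{\omega^*}(y)\le-\|y-q\|^2.\tag{3.8}$$
By (3.6), the left side is at least $-Mh$. Therefore
$$\|P_Kv-q\|\le\sqrt{Mh}.\tag{3.9}$$

**Step 3.** *Selection of an index in each window.* Pass to a subsequence along which the $m_j$ define a point of $\Omega$, and let $y_h$ be the projection onto $K$ of its first coordinate. By (3.9), $\|y_h-q\|\le\sqrt{Mh}$.

Let $k_j$ minimize $\psi_k(y_h)$ over $m_j\le k<n_j$. The weights $\alpha_k$ in this window have sum tending to $h>0$. So (3.8), applied to $m_j$, gives
$$\limsup_{j\to\infty}\psi_{k_j}(y_h)\le0.\tag{3.10}$$
By (3.6), $\|d_{k_j}\|^2=O(\alpha_{k_j})$. Hence
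$$d_{k_j}\to0,\qquad d_{k_j}/r_{k_j}\to0,\qquad g_{k_j}-Gw_{k_j}\to0.$$
Pass to a further subsequence along which the $k_j$ define a point $(v_h,R_h)\in\Omega$. By Lemma 2.3(i), $v_h\in K$. Now (3.9), applied to $k_j$, gives
$$w_{k_j}\rightharpoonup v_h,\qquad\|v_h-q\|\le\sqrt{Mh}.\tag{3.11}$$
From (3.10) we have $\limsup_j\langle g_{k_j},w_{k_j}-y_h\rangle\le0$, and so
$$\limsup_{j\to\infty}\langle Gw_{k_j},w_{k_j}-q\rangle\le M\sqrt{Mh}.\tag{3.12}$$
Finally, summing (3.5) with $y=q$ from $k_j$ to $n_j-1$ gives
$$\liminf_{j\to\infty}\|w_{k_j}-q\|^2\ge E^*-Mh.\tag{3.13}$$

**Step 4.** *Proof of* (i). The point $q$ and the constant $M$ do not depend on $h$. All the points $w_n$, $v_h$ and $q$ lie in one ball of a separable closed subspace, where the weak topology is metrizable. Let $h\to0$ along a sequence. A diagonal choice in (3.11)–(3.13) yields $z_i\in C$ with
$$z_i\rightharpoonup q,\qquad\limsup_{i\to\infty}\langle Gz_i,z_i-q\rangle\le0,\qquad\liminf_{i\to\infty}\|z_i-q\|^2\ge E^*>0 .$$
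This contradicts $(S)_+$ at $q\in K$. Hence $E^*=0$.

Every subsequence of $\{x_n\}$ has a further subsequence that defines some $\omega=(v,R)$. Along it, $\|x_n-P_Kv\|^2\to E(\omega)=0$. This proves the first two claims of (i). By (2.2), $\|d_n\|\le\mathrm{dist}(x_n,K)\to0$.

**Step 5.** *Proof of* (ii). Put $a_n=\mathrm{dist}(x_n,\Sigma)^2$ and let $\varepsilon>0$. There are $\delta>0$ and $N$ such that $\psi_n(P_\Sigma x_n)\ge\delta$ for all regular $n\ge N$ with $a_n\ge\varepsilon$. Otherwise (i) and the continuity of $G$ would produce $z\in K\setminus\Sigma$ with $\langle Gz,z-P_\Sigma z\rangle\le0$, contrary to (3.4).

Enlarge $N$ so that $M\alpha_n\le\varepsilon$ for $n\ge N$. Since $P_\Sigma x_n\in B$, (3.5) and (3.6) show, for regular $n\ge N$, that
$$a_{n+1}\le a_n-\delta\alpha_n\ \text{ if }a_n\ge\varepsilon,\qquad a_{n+1}\le2\varepsilon\ \text{ if }a_n<\varepsilon .$$
At a restart, $a_{n+1}=0$. By (C2), $a_n<\varepsilon$ for some $n\ge N$, and from then on $a_n\le2\varepsilon$. □

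**Theorem 3.3.** *Let $G$ satisfy $(S)_+$ on $K$, and suppose that the sequence $\{x_n\}$ generated by* (3.2) *is bounded.*

(i) *$\{x_n\}$ is relatively norm compact, and its cluster points are fixed points of $T$.*

(ii) *$\mathrm{dist}(x_n,\Sigma)\to0$ for every attracting set $\Sigma$.*

(iii) *If $G$ is monotone on $K$, then $VI(G,K)\ne\emptyset$ and $\mathrm{dist}(\overline x_n,VI(G,K))\to0$, where*
$$\overline x_n=\sum_{k=0}^n\alpha_kx_k\Big/\sum_{k=0}^n\alpha_k .$$

(iv) *If $G$ is monotone on $K$ and $K$ contains no flat segment, then $\{x_n\}$ converges strongly to the unique point of $VI(G,K)$. In particular, this holds if $G$ is strictly monotone on $K$.*

*Proof.* Every index is regular, so (i) and (ii) follow from Proposition 3.2.

(iii) The means lie in the compact set $\overline{\mathrm{co}}\{x_n\}$. By convexity and (C2), $\mathrm{dist}(\overline x_n,K)\to0$. Fix $y\in K$. Since $\langle Gq-Gy,q-y\rangle\ge0$ at every cluster point $q$ of $\{x_n\}$, part (i) gives
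$$\liminf_{n\to\infty}\big[\psi_n(y)-2\langle Gy,x_n-y\rangle\big]\ge0 .$$
By (3.5), $\sum_{k=0}^n\alpha_k\psi_k(y)\le\|x_0-y\|^2$. Dividing by $\sum_{k=0}^n\alpha_k$, we obtain $\limsup_n\langle Gy,\overline x_n-y\rangle\le0$. By Lemma 2.2(i), every cluster point of $\{\overline x_n\}$ lies in $VI(G,K)$.

(iv) By (iii) there is a solution $\widetilde x$. By Lemma 2.2(iii), it is unique and $\{\widetilde x\}$ is attracting. Apply (ii). □

When $C$ is unbounded, the boundedness of the iterates has to be proved. We use the following assumption.

**(B)** There is $L>0$ with $\|Fx\|\le L(1+\|x\|)$ on $C$, and at least one of the following holds:

- (B1) $\langle Gx,x\rangle\ge\sigma\|x\|^2-L$ on $C$, for some $\sigma>0$;
- (B2) $\sum_n\alpha_n^2<\infty$.

If $C$ is bounded, then (B) holds with (B1).

**Theorem 3.4.** *Assume* (B). *The sequence* (3.2) *is bounded in each of the following cases:*

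(i) (B1) *holds;*

(ii) (B2) *holds, $G$ is monotone on $C$ and satisfies $(S)_+$ on $K$, and there is a bounded attracting set $\Sigma$.*

*Proof.* Note that $G$ has linear growth. Put $e_n=g_n-Gw_n$, so that $\|e_n\|\le\gamma l\|d_n\|$. The constants $L_1,L_2,\dots$ below do not depend on $n$.

(i) Fix $p\in K$ and put $s_n=\|x_n-p\|^2$. By (2.2), $\|w_n-p\|^2+\|d_n\|^2\le s_n$, so $\|g_n\|^2\le L_1(1+s_n)$. Moreover,
$$2\langle Gw_n,w_n-p\rangle\ge\sigma\|w_n-p\|^2-L_2\ge\frac\sigma2s_n-\sigma\|d_n\|^2-L_2$$
and
$$2\alpha_n|\langle e_n,w_n-p\rangle|\le\frac c2\|d_n\|^2+\frac{2\gamma^2l^2}{c}\alpha_n^2s_n .$$
Insert these estimates in (2.4). Since $\alpha_n\to0$, for large $n$ we get
$$s_{n+1}\le(1-\sigma\alpha_n/4)s_n+L_3\alpha_n\le\max\{s_n,4L_3/\sigma\}.$$

(ii) We compare $\{x_n\}$ with a sequence that is bounded by construction. Fix $p\in\Sigma$ and put $z_0=p$. Given $z_n$, let $w_n'=T_{r_n}z_n$ and $d_n'=z_n-w_n'$. Let $e_n'$ be the projection of $e_n$ onto the closed ball about $0$ of radius $\gamma l\|d_n'\|$, and put $g_n'=Gw_n'+e_n'$. Define
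$$z_{n+1}=\begin{cases}P_C[w_n'+\beta_nd_n'-\alpha_ng_n'],&\text{if }\mathrm{dist}(z_n,\Sigma)\le1,\\ p,&\text{otherwise.}\end{cases}$$

This is an orbit with restarts at $p$. It is bounded, because steps of the first kind start in a fixed bounded set. By Proposition 3.2(ii), $\mathrm{dist}(z_n,\Sigma)\to0$. Hence the first formula applies for all large $n$.

The choice of $e_n'$ gives
$$\|e_n-e_n'\|=\max\{0,\ \|e_n\|-\gamma l\|d_n'\|\}\le\gamma l\|d_n-d_n'\| .$$
Put $t_n=\|x_n-z_n\|^2$. By the monotonicity of $G$,
$$-2\alpha_n\langle g_n-g_n',w_n-w_n'\rangle\le2\alpha_n\gamma l\|d_n-d_n'\|\sqrt{t_n}\le c\|d_n-d_n'\|^2+\frac{\gamma^2l^2}{c}\alpha_n^2t_n .$$
Linear growth and the boundedness of $\{z_n\}$ give $\|g_n-g_n'\|^2\le L_4(1+t_n)$. So (2.3) yields
$$1+t_{n+1}\le(1+L_5\alpha_n^2)(1+t_n)$$
for large $n$. By (B2), $\{t_n\}$ is bounded, and hence so is $\{x_n\}$. □

We now show that, for monotone $G$, the conditions on $G$ are necessary, even if the algorithm is changed. Put $Z=VI(G,C)$, which may be empty. Call $T$ *active* if $Fix(T)\cap Z=\emptyset$, that is, if the constraint excludes every solution of the problem on $C$.

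Let $\mathcal N$ be the set of active firmly nonexpansive mappings $T:C\to C$ whose fixed point set is nonempty and bounded. Give it the metric
$$\|T-T'\|_*=\sup_{x\in C}\frac{\|Tx-T'x\|}{1+\|x\|}.$$
A *stable method* is a procedure of one of the following two types. In both types it may depend on $C$, $F$ and $V$ in any way.

- **Continuous type.** Its outputs are $X_n(T)$, where the $X_n:\mathcal N\to H$ are arbitrary continuous maps. They may use complete information about $T$.
- **Finite precision type.** At step $n$ it chooses $x\in C$, $r\ge0$ and $\varepsilon>0$, and receives a vector at distance less than $\varepsilon$ from $T_rx$, where $T_0:=T$. It then outputs $X_n$. The choices and outputs are arbitrary functions of the answers received so far. A convergence property is required to hold for all admissible answers.

**Theorem 3.5.** *Let $G$ be monotone on $C$, and assume* (B). *The following are equivalent.*

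(i) *$G$ satisfies $(S)_+$ on $C\setminus Z$, and $C\setminus Z$ contains no flat segment.*

(ii) *For every active $T$ with $VI(G,Fix(T))\ne\emptyset$, this set is a singleton, and* (3.2) *converges strongly to its element from every $x_0\in C$.*

(iii) *Some stable method converges strongly to a point of $VI(G,Fix(T))$ for every $T\in\mathcal N$.*

*The following are also equivalent.*

(i′) *$G$ satisfies $(S)_+$ on $C\setminus Z$.*

(ii′) *For every active $T$ with bounded fixed point set and every $x_0\in C$, the means of* (3.2) *satisfy $\mathrm{dist}(\overline x_n,VI(G,Fix(T)))\to0$.*

(iii′) *Some stable method satisfies $\mathrm{dist}(X_n,VI(G,Fix(T)))\to0$ for every $T\in\mathcal N$.*

*Proof.* We prove the two chains of implications together.

**Step 1.** (i)⇒(ii) *and* (i′)⇒(ii′). If $T$ is active, then $K\subset C\setminus Z$, so $(S)_+$ holds on $K$.

In the situation of (ii), Lemma 2.2(iii) shows that the solution $\widetilde x$ is unique and that $\Sigma=\{\widetilde x\}$ is attracting. In the situation of (ii′), $\Sigma=K$ is bounded and trivially attracting. In both cases $\{x_n\}$ is bounded by Theorem 3.4. Theorem 3.3 gives the conclusions.

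**Step 2.** (ii)⇒(iii) *and* (ii′)⇒(iii′). By Lemma 2.2(ii), the problem is solvable for every $T\in\mathcal N$. By Lemma 2.3(ii) and (2.2), the map $(T,x)\mapsto T_rx$ is continuous. Fix $x_0$. By induction, $x_n$ and $\overline x_n$ depend continuously on $T$, so they define stable methods.

**Step 3.** (iii)⇒(i) *and* (iii′)⇒(i′). Suppose that a method as in (iii) exists while (i) fails, or that a method as in (iii′) exists while (i′) fails. Take $K_k$ and $y_k$ from Lemma 2.5, using case (a) in the second situation. By weak compactness, there is $p\in\bigcap_kK_k$.

Consider a finite or infinite convex combination $T=\sum_k\lambda_kP_{K_k}$ with positive weights. It is firmly nonexpansive, maps $C$ into $K_1$, and satisfies
$$\langle x-Tx,x-p\rangle\ge\sum_k\lambda_k\|x-P_{K_k}x\|^2 .$$
Thus $Fix(T)$ is the intersection of the sets that occur in the sum, and $T\in\mathcal N$.

We construct mappings
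$$T^{(1)}=P_{K_1},\qquad T^{(k+1)}=(1-\theta_k)T^{(k)}+\theta_kP_{K_{k+1}},\qquad0<\theta_k\le2^{-k},$$
indices $n_1<n_2<\cdots$, and closed balls $U_1\supset U_2\supset\cdots$ of $\mathcal N$, where $U_k$ has center $T^{(k)}$ and positive radius. Put $n_0=0$ and $U_0=\mathcal N$.

Suppose first that the method is of continuous type, and that $T^{(k)}$ has been chosen in the interior of $U_{k-1}$. Since $Fix(T^{(k)})=K_k$ and $VI(G,K_k)=\{y_k\}$, there is $n_k>n_{k-1}$ such that the output for $T^{(k)}$ satisfies
$$\|X_{n_k}-y_k\|<1/k.\tag{3.14}$$
Choose $U_k\subset U_{k-1}$ so small that (3.14) holds for every mapping in $U_k$. Then choose $\theta_k$ so small that $T^{(k+1)}$ lies in the interior of $U_k$.

For a method of finite precision type, keep the first $n_{k-1}$ answers. By induction they are admissible throughout $U_{k-1}$. Continue with exact answers for $T^{(k)}$ until (3.14) holds at some $n_k>n_{k-1}$. The tolerances are strict, so by Lemma 2.3(ii) the first $n_k$ answers remain admissible on a small ball $U_k\subset U_{k-1}$. Choose $\theta_k$ as before.

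Put $\theta_0=1$ and $\lambda_k=\theta_{k-1}\prod_{j\ge k}(1-\theta_j)$. These numbers are positive and have sum $1$. Since $K_1$ is bounded, $T^{(k)}$ converges uniformly to
$$T=\sum_{k\ge1}\lambda_kP_{K_k}\in\mathcal N .$$
Hence $T\in U_k$ for every $k$, and (3.14) holds for all $k$ in a single run of the method on $T$.

In case (a) of Lemma 2.5, $VI(G,Fix(T))=\{q\}$ and $\liminf_k\|X_{n_k}-q\|>0$. This contradicts both (iii) and (iii′). In case (b), $\{X_n\}$ has two strong cluster points and does not even converge weakly. This contradicts (iii). □

The Lipschitz and monotonicity hypotheses of [8] are unchanged when a constant is added to $F$. For $u\in H$, let $(3.2)_u$ denote (3.2) with the term $\alpha_nu$ added inside the bracket. This amounts to replacing $F$ by $F-u/\mu$, and $G$ by $G-u$. When all $u$ are admitted, monotonicity need not be assumed and the restriction to active mappings disappears.

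**Corollary 3.6.** *Assume* (B). *The following are equivalent.*

(i) *$\mu F-\gamma V$ is strictly monotone and satisfies $(S)_+$ on $C$.*

(ii) *For every $u\in H$ and every continuous pseudocontractive $T:C\to C$ with $VI(G-u,Fix(T))\ne\emptyset$, this set is a singleton, and $(3.2)_u$ converges strongly to its element from every $x_0\in C$.*

*Proof.* Both (i) and (B) pass from $G$ to $G-u$, possibly with other constants. So (i) implies (ii) by Lemma 2.2(iii), Theorem 3.4 and Theorem 3.3(iv).

Assume (ii). Suppose that $x\ne y$ and $\langle Gx-Gy,x-y\rangle\le0$. For $u=Gx$ and $T=P_{[x,y]}$, both $x$ and $y$ are solutions, which is impossible. Thus $G$ is strictly monotone.

Let $q\in C$. If $C=\{q\}$, then $(S)_+$ is trivial. Otherwise take $z\in C\setminus\{q\}$ and $u=Gq+z-q$. Then $q\notin VI(G-u,C)$. By Theorem 3.5, $G-u$ satisfies $(S)_+$ at $q$, and hence so does $G$. □

**Remark 3.7.** (1) Under the hypotheses of [8], $F$ is Lipschitzian and $G$ is strongly monotone, so (B) holds with (B1). Hence Theorems 3.3 and 3.4 contain Theorems 3.2 and 3.3 of [8]. In that setting the net (3.1) exists and is bounded, so Theorem 3.1 contains Theorem 3.1 of [8]. The Lipschitz continuity and strong monotonicity of $F$ and the restrictions (1.2) are no longer required. We claim no novelty for the control conditions (C1)–(C3).

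(2) Corollary 3.6 covers operators that are not uniformly monotone even at the solution, and so lie outside [10, 15]. Let $C=H=\mathbb R\times\ell^2$, $\mu=\gamma=1$, $F=I$ and
$$V(s,h)=(2\|Dh\|,0),\qquad Df_k=(1-1/k)f_k,$$
where $\{f_k\}$ is the standard basis of $\ell^2$. If $x-x'=(s,h)\ne0$, then
$$\langle Gx-Gx',x-x'\rangle\ge(|s|-\|Dh\|)^2+\|h\|^2-\|Dh\|^2>0 .$$
Since $V$ is Lipschitzian with range in a line, $G$ satisfies $(S)_+$. Thus the corollary applies with square summable steps.

However, the points $z_k=(1,f_k)$ satisfy $\|z_k\|=\sqrt2$ and $\langle Gz_k-G0,z_k\rangle=2/k\to0$. When $Fix(T)=\mathbb R\times\{0\}$, the solution is $0$, while $z_k$ converges weakly to a different fixed point.

(3) Let $G=\nabla\Theta$ with $\Theta$ convex. Under the hypotheses of Theorem 3.3, the set of minimizers of $\Theta$ on $K$ is nonempty and attracting, so the iterates approach it in norm. This is an infinite-dimensional counterpart, for algorithm (3.2), of the result of Ogura and Yamada [14].

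(4) The alternative "(B1) or (B2)" cannot simply be deleted. In $C=H=\mathbb C$, regarded as a real plane, take $T=I$, $V=0$, $\mu=1$ and $Fx=ix+x/\sqrt{1+|x|^2}$. Then $G$ is Lipschitzian and strictly monotone, and $G0=0$. But
$$|x_{n+1}|\ge\sqrt{1+\alpha_n^2}\,|x_n|-\alpha_n .$$
For $\alpha_n=(n+2)^{-1/3}$, the products $\Pi_n=\prod_{k<n}\sqrt{1+\alpha_k^2}$ tend to infinity and $\sum_n\alpha_n/\Pi_{n+1}<\infty$. Hence $|x_n|\to\infty$ when $|x_0|$ is large.

(5) Theorem 3.5 shows that, for a general monotone $G$, a strong convergence theorem for a stable method must assume something more about the constraint. The theorem makes no claim about discontinuous methods that use exact values of $T$.

(6) Several devices above are borrowed. Selecting indices at which a distance fails to decrease is in the spirit of Maingé [11]. Windows of fixed total step length and restarts are familiar from stochastic approximation [3, 7]. The weighted means are those of Bruck [5]. The nested balls in Theorem 3.5 are a Baire-type argument, as in the theory of regularizability [17]. To our knowledge, the compactness theorem obtained by maximizing $E$, the boundedness result in Theorem 3.4(ii), and the characterizations in Theorem 3.5 and Corollary 3.6 are new.
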